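# How Accurate Must Fixed-Effect Proxies Be? Sharp Conditions for Panel Regressions with Two-Way Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel regressions with an unknown function of latent unit and time effects can be estimated from first-step proxies for the effects. Freeman and Kristensen (2026a) bound the bias due to proxy errors $\xi_\lambda,\xi_f$ by a multiple of $\xi_\lambda^2\xi_f^2$. We determine how far this can be improved. We assume Hölder smoothness $p>1$, effects with densities bounded above and below, independent sub-Gaussian errors, and proxy errors measured in the maximum norm. No linear smoother built from the proxies improves on the product, but a new local instrumental variables estimator does. If $N\asymp T$ and $p$ exceeds the dimensions of both effects, uniform oracle inference is possible if and only if $\sqrt{NT}\min(\xi_\lambda,\xi_f)^{2p}\to0$. We also find how short the panel can be when no proxies are supplied. Suppose that $N\asymp T^\kappa$ with $\kappa\ge1$, that the unknown function separates the effects, and that the unit effects have dimension at most $2p-1$. Then the boundary for uniform $\sqrt{NT}$ inference is $\kappa=4p-1$ with scalar time effects and $\kappa=2p-1$ otherwise.

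## 1 Introduction

Consider the scalar slope $\beta$ in the panel regression

$$Y_{it}=X_{it}\beta+g(\alpha_i,\gamma_t)+\varepsilon_{it},\qquad X_{it}=g_X(\alpha_i,\gamma_t)+\eta_{it},\qquad i\le N,\ t\le T.\tag{1}$$

The effects $\alpha_i\in\mathbb R^{d_\alpha}$ and $\gamma_t\in\mathbb R^{d_\gamma}$ are unobserved. The functions $g$ and $g_X$ are unknown and have smoothness $p$.

Freeman and Kristensen (2026a), henceforth FK, start from first-step proxies $\hat\lambda_i$ and $\hat f_t$ for the effects, with errors $\xi_\lambda$ and $\xi_f$. They residualise $Y$ and $X$ with a two-way smoother under which these errors multiply. Their Lemma 4 makes the resulting bias negligible when

$$\sqrt{NT}\,\xi_\lambda^2\xi_f^2\to0.\tag{2}$$

They verify (2) for eigenfunction proxies when the heterogeneity is additive, $N\asymp T$, and $\rho:=p/\min(d_\alpha,d_\gamma)>8/3$.

We ask whether (2) is needed, and give three results. All are uniform over the model classes defined below.

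First, (2) is necessary for estimators of FK's type. Every linear smoother whose weights depend only on the proxies leaves an error of order at least $\xi_\lambda^2\xi_f^2$, even when $g$ is bilinear.

Second, (2) is not necessary for the problem. If $N\asymp T$ and $p>\max(d_\alpha,d_\gamma)$, some estimator is equivalent to the oracle that knows the conditional means of $Y$ and $X$ if and only if

$$\sqrt{NT}\,\min(\xi_\lambda,\xi_f)^{2p}\to0.\tag{3}$$

A $\sqrt{NT}$-consistent estimator exists if and only if the same quantity is bounded. Only the better of the two proxies matters, and any polynomial rate is enough if the functions are sufficiently smooth. With $N=T$, condition (2) asks equally accurate proxies to have error $o(N^{-1/4})$. Condition (3) asks one of them to have error $o(N^{-1/(2p)})$.

Third, suppose no proxies are supplied, $g$ separates the effects, and $N\asymp T^\kappa$ with $\kappa\ge1$. Put

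$$\kappa^*=4p-1\ \text{ if }d_\gamma=1,\qquad \kappa^*=2p-1\ \text{ if }d_\gamma\ge2.\tag{4}$$

No estimator is $\sqrt{NT}$-consistent if $\kappa>\kappa^*$. Our estimator, with eigenvector proxies, is oracle equivalent if $\kappa<\kappa^*$ and $p\ge(d_\alpha+1)/2$. In square panels with $p>1$, the exact requirement is $\rho>1/2$, and additivity is not needed.

Our assumptions differ from FK's. We use Hölder rather than Sobolev smoothness, maximum rather than mean-square proxy errors, and independent sub-Gaussian disturbances. These restrictions strengthen the lower bounds and narrow the upper bounds. They do not explain the gain from (2) to (3), because the first result holds under them too.

Several other papers treat model (1). Freeman and Weidner (2023) derive convergence rates. Beyhum and Mugnier (2025) obtain normality for twice differentiable functions with injective averages. One of their conditions is $\max(N,T)=o(\min(N,T)^3)$ up to logarithms, and 3 is the value of (4) at $p=2$, $d_\gamma\ge2$. Freeman and Kristensen (2026b) justify singular functions as proxies, and Chen and Freeman (2026) obtain normality under lower bounds on factor strength. We know of no earlier necessary condition on proxy accuracy or on $\kappa$ in this model.

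Robustness of arbitrary order to estimated effects is available when the likelihood or the moment function is known (Bonhomme, Jochmans and Weidner, 2024; Bonhomme, Jochmans, Newey and Weidner, 2026). Here the derivatives that such corrections need are unknown, and may be too small to estimate.

Our estimator borrows three ideas. Feng (2023) views a smooth latent function as a local factor model, and estimates the heterogeneity by local principal components. Pesaran (2006) replaces factors by cross-sectional averages. Newey and Robins (2018) estimate two nuisance components on separate samples. The new element is a regularised oblique projection that needs no condition on the rank or strength of the local factors.

Treating first-step accuracy as a parameter of a minimax problem follows Balakrishnan, Kennedy and Wasserman (2023). Our lower bounds hide smooth bumps in the error variance, as in Wang et al. (2008) and Robins et al. (2009). The bumps form weak factors, whose consequences for inference are studied by Zhu (2019) and Armstrong, Weidner and Zeleneev (2022). We bound their detectability by a second-moment calculation of the kind used by Banks et al. (2018).

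Section 2 gives the lower bounds, Section 3 the estimator and Section 4 the matching upper bounds. Section 5 concludes. The proofs are in the Appendix.

## 2 Limits to estimation of $\beta$ with given proxies

### 2.1 Set-up

Fix $p>1$ and let $\ell=\lceil p\rceil-1$. The norm $\|\cdot\|_{C^p}$ is the maximum of the suprema of the partial derivatives of order at most $\ell$ and the $(p-\ell)$-Hölder seminorms of those of order $\ell$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the unscaled Frobenius inner product and norm.

The dimensions, an integer $R\ge\max(d_\alpha,d_\gamma)$ and a constant $L$ are fixed, and $N,T\to\infty$. In the lower bounds, $L$ exceeds a constant that depends only on $(p,d_\alpha,d_\gamma)$. Let $\mathcal G$ be a $\sigma$-field containing the effects and the proxies.

**Assumption 1.** The sequences $\alpha_i\in[0,1]^{d_\alpha}$ and $\gamma_t\in[0,1]^{d_\gamma}$ are i.i.d. and independent of each other, with densities between $1/L$ and $L$. The quantities $|\beta|$, $\|g\|_{C^p}$ and $\|g_X\|_{C^p}$ are at most $L$.

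**Assumption 2.** Given $\mathcal G$, the pairs $(\eta_{it},\varepsilon_{it})$ are independent over $(i,t)$ with sub-Gaussian norms at most $L$, and

$$\mathbb E[\eta_{it}|\mathcal G]=0,\quad \mathbb E[\eta_{it}^2|\mathcal G]\ge1/L,\quad \mathbb E[\varepsilon_{it}|\eta_{it},\mathcal G]=0,\quad \mathbb E[\varepsilon_{it}^2|\eta_{it},\mathcal G]\le L.$$

**Assumption 3.** We observe $\hat\lambda_i\in\mathbb R^R$ with $\max_i\|\hat\lambda_i-\Lambda(\alpha_i)\|\le\xi_\lambda$. The unknown map $\Lambda$ satisfies $\|\Lambda\|_{C^p}\le L$ and $\|\Lambda(\alpha)-\Lambda(\alpha')\|\ge\|\alpha-\alpha'\|/L$. We also observe $\hat f_t\in\mathbb R^R$, related to $\gamma_t$ in the same way with error at most $\xi_f$. Here $\xi_\lambda,\xi_f\in(0,1]$ may depend on $(N,T)$.

The proxy errors may be biased and may depend arbitrarily on the effects. The proxies can come from outside the panel or, as in FK, from a sample split.

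Let $\mathcal P$ be the class defined by Assumptions 1–3. Its *Gaussian subclass* has uniform effects and mutually independent normal errors, with $\operatorname{Var}(\eta_{it})$ and $\operatorname{Var}(\varepsilon_{it})$ constant and in $[1/2,2]$. The oracle estimator is

$$\hat\beta^*=\beta+\langle\eta,\varepsilon\rangle/\|\eta\|_F^2.$$

We use three properties of an estimator $\tilde\beta$, each required uniformly over the class in question:

- It is *$\sqrt{NT}$-consistent* if $\sqrt{NT}(\tilde\beta-\beta)=O_P(1)$.
- It is *centred normal* if $\sqrt{NT}(\tilde\beta-\beta)/\sigma\to^d\mathcal N(0,1)$ for bounded nonrandom $\sigma>0$, which may depend on the distribution and on $(N,T)$.
- It is *oracle equivalent* if $\sqrt{NT}(\tilde\beta-\hat\beta^*)=o_P(1)$.

On the Gaussian subclass, oracle equivalence implies centred normality.

### 2.2 Smoothers built from the proxies

Let $\mathcal W\ne I$ be a linear map on $N\times T$ matrices that depends only on the proxies. Let $\hat\beta_{\mathcal W}$ be the least-squares slope of $(I-\mathcal W)Y$ on $(I-\mathcal W)X$. This covers FK's two-way smoother at given proxies, with any kernel, bandwidth or number of backfitting steps. It also covers series smoothers and grouped fixed effects.

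**Proposition 1.** *There are an absolute constant $c>0$ and a distribution in the Gaussian subclass of $\mathcal P$, with $g=g_X$ bilinear, such that for every $\mathcal W$,*

$$\Pr\big(\hat\beta_{\mathcal W}-\beta\ge c\,\xi_\lambda^2\xi_f^2\big)\ge c.$$

The obstacle is the product of the two proxy errors, which such weights cannot tell from noise.

### 2.3 A lower bound for all estimators

Each side of the panel has a resolution, limited by the proxy error and by the spacing of the sampled effects. Let $r$ be the finer of the two:

$$r=\min\big\{\max(\xi_\lambda,N^{-1/d_\alpha}),\ \max(\xi_f,T^{-1/d_\gamma})\big\}.$$

**Theorem 1.** *Consider the Gaussian subclass of $\mathcal P$, and any estimator $\tilde\beta$ based on the data and the proxies.*

*(a) If $\sqrt{NT}\,r^{2p}\not\to0$, then $\tilde\beta$ is not centred normal.*

*(b) If $\sqrt{NT}\,r^{2p}\to\infty$, then for every $x>0$,*

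$$\liminf_{N,T\to\infty}\ \sup_P\ P\big(\sqrt{NT}\,|\tilde\beta-\beta|>x\big)\ge1/2.$$

A function in the Hölder ball can oscillate with amplitude of order $r^p$ at scales that neither side resolves. If $g$ and $g_X$ share the oscillation, it imitates a covariance between the idiosyncratic parts of $Y$ and $X$, and hence a change in $\beta$.

## 3 A local instrumental variables estimator

The estimator uses only the unit proxies. To use the time proxies, transpose the panel. Write $d=d_\alpha$ and $\xi=\xi_\lambda$, and let $X_i,Y_i\in\mathbb R^T$ be the time series of unit $i$.

Among units whose effects lie within a distance $b$ of each other, Taylor's theorem gives a factor model with remainder $O(b^p)$. The factors are the derivatives of $g$ and $g_X$ with respect to $\alpha$, viewed as time series. Proxy errors corrupt the loadings. They do not change the span of the factors, and local averages of the data reveal that span. We therefore remove it from each time series.

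Choose bandwidths $h\le b$ and an integer $D$, and set

$$n=Nb^d,\qquad\tau=Tb^{2p}.$$

Partition $\mathbb R^R$ into cubes of side $b$, called *cells*. Their intersections with the cubes of a grid of side $h$ are *subcells*. Split the units into three folds according to $i \bmod 3$. A *group* is the set of units in one fold whose proxies lie in one cell.

**Algorithm 1.** For each nonempty group, label the other two folds $k=1,2$ and proceed as follows.

1. Take the $(2D+1)^R$ cells that form a cube centred on the group's cell. For each of them, compute $n^{-1}\sum_jX_j'$ and $n^{-1}\sum_jY_j'$, summing over the units of fold $k$ with proxies in that cell. Stack these rows in a matrix $U_k$.
2. Compute a singular value decomposition $U_2U_1'=O_2SO_1'$ with $O_1,O_2$ square and orthogonal. Set
$$A=I_T-U_1'O_1(S+\tau I)^{-1}O_2'U_2.\tag{5}$$
3. Let $M$ be the residual projection of the group's units on polynomials of degree at most $\ell$ in $\hat\lambda_i$, fitted separately in each subcell.
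4. Set the group's rows of $\check X$ equal to $MXA$, with $X$ restricted to the group.

The estimator is

$$\hat\beta=\langle\check X,Y\rangle/\langle\check X,X\rangle.\tag{6}$$

In (5), one noisy copy of the local averages instruments the other. The noise in $U_2U_1'$ is of order $\sqrt T/n$, compared with $T/n$ in $U_1U_1'$. This permits a ridge parameter $\tau$ well below the noise level of either copy.

## 4 Asymptotic theory

### 4.1 Estimation of $\beta$ with given proxies

**Theorem 2.** *Let Assumptions 1–3 hold, and fix $D$ above a constant that depends only on $(p,d,R,L)$. Suppose that*

$$\xi\le h\le b\to0,\qquad Nh^d\to\infty,\qquad Nb^d/\log N\to\infty,\qquad N\sqrt T\,b^{2p+d}\to\infty.\tag{7}$$

*Then, uniformly over $\mathcal P$,*

$$\hat\beta-\hat\beta^*=o_P\big((NT)^{-1/2}\big)+O_P\big(h^{2p}+\xi^2b^{2p-2}\big).$$

**Remark 1.** The proof uses neither the time proxies, nor the distribution of $\gamma_t$, nor smoothness in $\gamma$. It also allows serial dependence. Independence over $t$ can be replaced by two conditions, both given $\mathcal G$. The vectors $(\eta_i,\varepsilon_i)$ are independent over $i$ with bounded sub-Gaussian norm. Given $\eta_i$, the vector $\varepsilon_i$ has mean zero and a covariance matrix of bounded operator norm.

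**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that $T=o(N^{2p/d_\alpha-1})$ and $N=o(T^{2p/d_\gamma-1})$, as is the case if $N\asymp T$ and $p>\max(d_\alpha,d_\gamma)$. Put $q_{NT}=\sqrt{NT}\min(\xi_\lambda,\xi_f)^{2p}$. Over $\mathcal P$:*

*(a) An oracle equivalent estimator exists if and only if $q_{NT}\to0$.*

*(b) A $\sqrt{NT}$-consistent estimator exists if and only if $q_{NT}=O(1)$.*

*In both cases (6), applied to the side with the better proxies, is such an estimator.*

When $q_{NT}\asymp1$, the parametric rate survives, but by Theorem 1(a) centred normal inference does not.

### 4.2 Eigenvector proxies and short panels

We now observe only $(Y,X)$. The next condition is a uniform counterpart of FK's injectivity assumption. It resembles the informativeness condition of Feng (2023).

**Assumption 4.** For all $\alpha,\alpha'$, we have $\int\{g(\alpha,\gamma)-g(\alpha',\gamma)\}^2d\gamma\ge\|\alpha-\alpha'\|^2/L^2$. The same holds with the two arguments exchanged.

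Let $\mathcal Q$ be the class defined by Assumptions 1, 2 and 4. Put $N_0=\lceil N/\log N\rceil$ and $T_0=\lceil T/\log N\rceil$, and let

$$z_i=T_0^{-1/2}(Y_{it},X_{it})_{t\le T_0}\in\mathbb R^{2T_0}.$$

Let $V$ hold the $R$ leading right singular vectors of the matrix with rows $z_1',\dots,z_{N_0}'$. Define $\hat\lambda_i=V'z_i$ for $i>N_0$.

**Lemma 1.** *Let $\log N\asymp\log T$, and let $R$ be a sufficiently large constant. With probability tending to one uniformly over $\mathcal Q$, these proxies satisfy the unit part of Assumption 3 with $\xi_\lambda=T^{-1/2}\log^2N$ and a larger constant $L$. The map $\Lambda$ depends only on the model parameters, the effects and the first $T_0$ periods.*

No eigenvalue gap is required. We apply Algorithm 1 to the observations with $i>N_0$ and $t>T_0$, or apply the whole procedure to the transposed panel.

**Theorem 3.** *Let $p>1$ and $N\asymp T^\kappa$ with $\kappa\ge1$, and define $\kappa^*$ by (4).*

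*(a) If $\kappa>\kappa^*$, no estimator is $\sqrt{NT}$-consistent over $\mathcal Q$, or even over its Gaussian subclass.*

*(b) If $\kappa<\kappa^*$, and either $d_\gamma\le2$ or $p\ge(d_\alpha+1)/2$, the procedure with suitable bandwidths is oracle equivalent over $\mathcal Q$.*

*(c) If $\kappa=1$, an oracle equivalent estimator over $\mathcal Q$ exists if and only if $\rho>1/2$.*

The data locate each $\alpha_i$ to within about $T^{-1/2}$, so (3) suggests the condition $\sqrt{NT}\,T^{-p}\to0$. This gives $\kappa^*=2p-1$. Scalar time effects are spaced about $1/T$ apart, which is a finer resolution and gives $4p-1$.

Part (a) does not follow from Theorem 1 alone. Under Assumption 4 the panel itself is informative about the effects, and the proof must show that this information cannot uncover the hidden oscillation.

### 4.3 Implementation

Algorithm 1 needs only averages, least squares and singular value decompositions of fixed size. It is not adaptive, since its tuning uses $p$, $d$, $L$ and a bound on $\xi$.

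For standard errors, obtain $\hat\eta$ and $\hat\varepsilon$ by subtracting cell-by-period means from $X$ and $Y-X\hat\beta$. There are $O(b^{-d})$ occupied cells, and the effects within each are $O(b)$ apart. Hence the average fourth powers of $\hat\eta-\eta$ and $\hat\varepsilon-\varepsilon$ are $O_P(b^4+n^{-1}+|\hat\beta-\beta|^4)$. The usual standard error $(\sum_{it}\hat\eta_{it}^2\hat\varepsilon_{it}^2)^{1/2}/\sum_{it}\hat\eta_{it}^2$ is therefore valid under Assumption 2 whenever $\hat\beta$ is oracle equivalent and $\mathbb E[\eta_{it}^2\varepsilon_{it}^2|\mathcal G]$ is bounded away from zero.

## 5 Conclusion

Under our assumptions, the product $\xi_\lambda^2\xi_f^2$ is a limit of smoothing on proxies. An estimator that also learns local factors from the data needs only (3) in the regime of Corollary 1, and no estimator needs less. The same mechanism determines how short a panel can be.

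Three cases are not settled here: proxies controlled only in mean square, the boundary $\kappa=\kappa^*$, and the exact range of $\kappa>1$ when $d_\gamma\ge3$ and $p<(d_\alpha+1)/2$. The lower bounds concern uniform inference and do not rule out limit theory at a fixed $g$. We have not studied finite-sample performance.

## Appendix A: Proofs

Constants $C$ depend only on the fixed parameters and may change from line to line. Write $g_Y=\beta g_X+g$. Let $\Gamma$, $\Gamma_X$ and $\Gamma_Y$ be the matrices of values of $g$, $g_X$ and $g_Y$ at the sampled effects.

### A.1 Proofs for Section 2

**Proof of Proposition 1.** Take uniform effects, standard normal errors, $\beta=0$ and $\Gamma_{it}=\Gamma_{X,it}=\alpha_{i1}\gamma_{t1}$. Obtain $\hat\lambda_i$ from $\alpha_i$ by rounding its first coordinate to the midpoint of its interval in a grid of width $1/\lceil1/\xi_\lambda\rceil$, and padding with zeros. Define $\hat f_t$ likewise.

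Condition on the proxies. The rounding errors are independent and uniform, with variances at least $\xi_\lambda^2/48$ and $\xi_f^2/48$. Let $s$ be the product of the two variances. Put $\mathcal A=(I-\mathcal W)^*(I-\mathcal W)$ and $Q=\langle\mathcal A\Gamma,\Gamma\rangle$. The second-moment matrix of $\operatorname{vec}\Gamma$ is a Kronecker product that dominates $sI$, so $\mathbb EQ\ge s\operatorname{tr}\mathcal A$.

An affine function $Z$ of independent uniform variables satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Minkowski's inequality, a sum of squares of such functions has second moment at most three times its squared mean. Apply this first to $Q$ given the time effects, and then to the conditional mean of $Q$. This gives $\mathbb EQ^2\le9(\mathbb EQ)^2$. The Paley–Zygmund inequality yields $Q\ge(s/2)\operatorname{tr}\mathcal A$ with probability at least $1/36$.

Now condition on the effects. We have

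$$\hat\beta_{\mathcal W}-\beta=\frac{Q+\langle\mathcal A\eta,\Gamma\rangle+\langle\mathcal AX,\varepsilon\rangle}{\langle\mathcal AX,X\rangle}.$$

By symmetry, the last two terms in the numerator are both nonnegative with probability at least $1/4$. The denominator is at most $2Q+2\langle\mathcal A\eta,\eta\rangle$, which is at most $2Q+16\operatorname{tr}\mathcal A$ with probability at least $7/8$. So the ratio is at least $s/(2s+32)$ with overall probability at least $1/288$. ∎

**Lemma A.1.** *Let $v_{it}\ge0$ and $0\le v\le1$. Let $s_{li},\tilde s_{lt}$, $l\le k$, be uniform signs and let $e_{it}$ be standard normal, all independent. The total variation distance between the array*

$$(v_{it}/k)^{1/2}\sum_{l\le k}s_{li}\tilde s_{lt}+e_{it}$$

*and an i.i.d. $\mathcal N(0,1+v)$ array is at most*

$$\frac2k\sum_{it}v_{it}^2+\frac12\Big\{\sum_{it}(v_{it}-v)^2\Big\}^{1/2}.$$

**Proof.** First let $k=1$, and compare the array with $\bigotimes\mathcal N(0,1+v_{it})$. We show that the distance is at most $2q$, where $q=\sum v_{it}^2$. We may assume $q\le1/2$.

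Let $\varphi_{1+u}$ be the $\mathcal N(0,1+u)$ density. If $m_1^2=m_2^2=u$, completing the square gives

$$\int\frac{\varphi_1(x-m_1)\varphi_1(x-m_2)}{\varphi_{1+u}(x)}dx=\frac{1+u}{\sqrt{1+2u}}\exp\Big\{\frac{(1+u)m_1m_2-u^2}{1+2u}\Big\}.$$

The logarithm of the prefactor is at most $u^2/\{2(1+2u)\}$. Put $B_{it}=v_{it}(1+v_{it})/(1+2v_{it})\le v_{it}$. For independent sign vectors $s$ and $\tilde s$,

$$1+\chi^2\le\exp\Big\{-\frac12\sum_{it}\frac{v_{it}^2}{1+2v_{it}}\Big\}\,\mathbb E\,e^{s'B\tilde s}.$$

Using $\cosh x\le e^{x^2/2}$ once for each vector, we may replace the signs by standard normals. Hence

$$\mathbb E\,e^{s'B\tilde s}\le\det(I-B'B)^{-1/2}\le\exp\big(\tfrac12\|B\|_F^2+\tfrac12\|B\|_F^4\big).$$

Since $B_{it}^2\le v_{it}^2/(1+2v_{it})+v_{it}^4$, the leading terms cancel and $\log(1+\chi^2)\le q^2$. This bounds the Kullback–Leibler divergence, and Pinsker's inequality proves the claim.

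For general $k$, replace the $k$ summands one at a time by independent $\mathcal N(0,v_{it}/k)$ arrays. The other summands act as independent additive noise, so each step costs at most $2q/k^2$.

Finally, the divergence of $\bigotimes\mathcal N(0,1+v_{it})$ from $\bigotimes\mathcal N(0,1+v)$ is at most $\frac12\sum(v_{it}-v)^2$, because $x-1-\log x\le(x-1)^2$ for $x\ge1/2$. Apply Pinsker's inequality again. ∎

**Proof of Theorem 1.** Fix $\epsilon\in(0,1)$, an integer $k\ge32/\epsilon$, and $\pi=\epsilon^2/9$. The construction also involves an integer $m$ and a function $g_0$. Here $m=1$ and $g_0=0$; other choices are used for Theorem 3. The effects are uniform.

*Step 1: hidden signs.* We describe the unit side, with $d=d_\alpha$. Take a smooth function with values in $[0,1]$, compactly supported in $(0,1)^d$, that equals one on a set of measure at least $1-\pi$. Partition $[0,1]^d$ into small cubes of side $a$, and let $B_a$ be a rescaled copy of this function on each. Give every small cube a label in $\{\pm1\}^k$. Let $u_l(\alpha)$ be $B_a(\alpha)$ times the $l$th sign of the cube containing $\alpha$.

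There are two designs. Each comes with side information that determines the proxies.

- *Sparse design, used if $\xi_\lambda\le N^{-1/d}$.* Take $1/a=\lceil(N/\pi)^{1/d}\rceil$. Draw the labels independently and uniformly, independently of everything else. The proxies and the side information are the $\alpha_i$ themselves.
- *Rounded design, used otherwise.* Partition $[0,1]^d$ into large cubes of side $\bar a=1/\lceil\sqrt d/\xi_\lambda\rceil$, and take $a=2^{-km}\bar a$. Let $j\in\{0,\dots,2^{km}-1\}$ be the position of a small cube along the first axis of its large cube. Its label is the sum of the $m$ base-$2^k$ digits of $j$, modulo $2^k$, identified with an element of $\{\pm1\}^k$. The proxy is the centre of the large cube. The side information is $\alpha_i-j_ia\mathbf e_1$, where $j_i$ is the position of the small cube containing $\alpha_i$. Given this information, the $j_i$ are i.i.d. uniform, and so are the units' labels.

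In both designs, $(u_l(\alpha_i))_{i\le N}=\Psi s_l$. Given the side information, $\Psi$ is fixed, its columns have disjoint supports, and $s_1,\dots,s_k$ are independent vectors of uniform signs. In the rounded design $\Psi=\operatorname{diag}(B_a(\alpha_i))$. In the sparse design $\Psi$ has one column per occupied cube.

Let $w_1,\dots,w_N$ be the eigenvalues of $\Psi\Psi'$. Each diagonal entry of $\Psi\Psi'$ differs from one with probability at most $\pi$. Off-diagonal entries arise only in the sparse design, from units that share a cube, and their expected number is at most $N^2a^d\le\pi N$. All entries lie in $[0,1]$. Thus

$$\mathbb E\sum_i(w_i-1)^2=\mathbb E\|\Psi\Psi'-I\|_F^2\le2\pi N.\tag{A.1}$$

Construct $\tilde u_l$, $\tilde\Psi$ and $\tilde w_t$ independently on the time side. Let $\mathcal S$ denote all the side information.

*Step 2: two hypotheses.* For fixed $\theta>0$, put $v=\theta/\sqrt{NT}$ and

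$$g_1(\alpha,\gamma)=(v/k)^{1/2}\sum_{l\le k}u_l(\alpha)\tilde u_l(\gamma).$$

On both sides the small cubes have side at least $r/C_{\epsilon,m}$. So derivatives of $g_1$ of order $j$ are $O(\sqrt v\,r^{-j})$, and $\|g_1\|_{C^p}\le1$ provided

$$\theta\le c_{\epsilon,m}\sqrt{NT}\,r^{2p}.\tag{A.2}$$

Let $W^\pm=(X\pm Y)/\sqrt2$, and let $e^\pm$ be independent standard normal arrays. Under both hypotheses $W^-_{it}=g_0(\alpha_i,\gamma_t)+e^-_{it}$. They differ in

$$\mathbb P_1:\ W^+_{it}=g_1(\alpha_i,\gamma_t)+e^+_{it},\qquad\qquad\mathbb P_0:\ W^+_{it}=\sqrt{1+v}\,e^+_{it}.$$

Under $\mathbb P_1$, model (1) holds with $\beta=0$, $g_X=(g_1+g_0)/\sqrt2$ and $g=(g_1-g_0)/\sqrt2$.

Under $\mathbb P_0$, the idiosyncratic parts of $X$ and $Y$ have variance $1+v/2$ and covariance $v/2$. So (1) holds with $\beta=v/(2+v)$, $g_X=g_0/\sqrt2$ and $g=-(1+\beta)g_0/\sqrt2$.

Under (A.2), in large samples, $\mathbb P_0$ belongs to the Gaussian subclass and $\mathbb P_1$ is a mixture of its members. The two slopes differ by at least $\theta/(3\sqrt{NT})$.

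*Step 3: distance.* The law of $\mathcal S$ is the same under both hypotheses. Given $\mathcal S$, multiply $W^+$ on each side by an orthogonal matrix that takes the nonzero columns of $\Psi$, respectively $\tilde\Psi$, to coordinate directions. This leaves its law under $\mathbb P_0$ unchanged. Under $\mathbb P_1$ it produces the array of Lemma A.1 with $v_{it}=vw_i\tilde w_t$.

By (A.1), independence of the two sides, and $w_i\tilde w_t-1=(w_i-1)\tilde w_t+(\tilde w_t-1)$,

$$\mathbb E\sum_{it}v_{it}^2\le16\theta^2,\qquad\Big\{\mathbb E\sum_{it}(v_{it}-v)^2\Big\}^{1/2}\le3\theta\sqrt{2\pi}.$$

Therefore the total variation distance between the two laws of $(\mathcal S,W^+)$ is at most

$$32\theta^2/k+3\theta\sqrt\pi\le\epsilon(\theta^2+\theta).\tag{A.3}$$

Since $g_0=0$, the array $W^-$ is independent noise. So (A.3) also bounds the distance between the laws of the observations.

*Step 4: conclusion.* For (b), take $\theta=7x$. Condition (A.2) eventually holds for every $\epsilon$. The slopes differ by more than $2x/\sqrt{NT}$, so the two error probabilities sum to at least $1-\epsilon(\theta^2+\theta)$. Let $\epsilon\downarrow0$.

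For (a), pass to a subsequence on which $\sqrt{NT}r^{2p}$ is bounded away from zero. Suppose that $\tilde\beta$ is centred normal with $\sigma\le\bar\sigma$. With $\Phi$ the standard normal distribution function,

$$\mathbb P_1(\tilde\beta\le0)\to\tfrac12,\qquad\limsup\mathbb P_0(\tilde\beta\le0)\le\Phi\big(-\theta/(3\bar\sigma)\big)\le\tfrac12-c\theta$$

for $\theta\le1$, where $c>0$ depends only on $\bar\sigma$. Choose $\epsilon<c/2$, and then $\theta\le1$ small enough for (A.2). This contradicts (A.3). ∎

### A.2 Proofs for Section 4.1

Partition $[0,1]^d$ into $\lceil\sqrt d/b\rceil^d$ equal cubes. Since $n/\log N\to\infty$, Chernoff's bound shows that, with probability tending to one, every cube contains between $n/C$ and $Cn$ effects from every fold. We work on this event, and all expectations in this subsection are conditional on $\mathcal G$. Assumption 3 gives

$$\|\alpha_i-\alpha_j\|\le L\big(\|\hat\lambda_i-\hat\lambda_j\|+2\xi\big),\qquad\|\hat\lambda_i-\hat\lambda_j\|\le C\|\alpha_i-\alpha_j\|+2\xi.\tag{A.4}$$

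Fix a group with $n_c$ units, and let $a_0$ be the effect of one of them. By (A.4), all units in the group or in $U_1,U_2$ have effects within $Cb$ of $a_0$. In particular there are at most $Cn$ of them.

Let $\phi(\alpha)$ be the vector of monomials of degree at most $\ell$ in $(\alpha-a_0)/b$. Taylor's theorem gives

$$g_X(\alpha,\gamma_t)=\phi(\alpha)'\theta_{X,t}+b^p\varrho_{X,t}(\alpha),\tag{A.5}$$

and likewise for $g_Y$. On this neighbourhood of $a_0$, each $\varrho$ has bounded $C^p$ norm as a function of $(\alpha-a_0)/b$.

Let $\Theta$ have columns $(\theta_{X,t}',\theta_{Y,t}')'$. Listing the $X$ rows first,

$$U_k=H_k\Theta+F_k,\qquad H_k=I_2\otimes H_k^0.$$

The rows of $H_k^0$ are the cell sums $n^{-1}\sum_j\phi(\alpha_j)'$, and $F_k$ collects the remainders and the errors. Define a norm on $\mathbb R^T$ by

$$\|x\|_*=\min\big\{\sqrt\tau\|u\|+\|r\|:\ x=\Theta'u+r\big\}.$$

Lemma A.2 shows that $M$ makes the heterogeneity small in this norm. Lemma A.3 shows that $A$ is a bounded bilinear form for it.

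**Lemma A.2.** *(i) $\|H_k\|\le C$, and $\|H_ku\|\ge\|u\|/C$ for all $u$.*

*(ii) Put $\delta=h^p+\xi b^{p-1}$. The rows $x_i'$ of $M\Gamma_X$ satisfy $\sum_i\|x_i\|_*^2\le Cn_cT\delta^2$, and so do the rows of $M\Gamma$.*

**Proof.** (i) The upper bound holds because at most $Cn$ bounded terms are summed.

For the lower bound, let $Q=u'\phi$. Take a cube in $[0,1]^d$ of side $D'b$ that contains $a_0$, with $D'$ chosen below. Let $|Q|$ attain its maximum $q$ over this cube at $a^*$. Equivalence of norms on polynomials of degree at most $\ell$ gives $q\ge\|u\|/C$ and

$$|Q(\alpha)-Q(a^*)|\le C_0\,q\,\frac{\|\alpha-a^*\|}{D'b}\qquad\text{if }\|\alpha-a^*\|\le D'b,$$

where $C_0\ge1$ depends only on $(\ell,d)$.

At least $n/C$ units of fold $k$ have effects within $b$ of $a^*$. By (A.4) their proxies occupy boundedly many cells, so one cell contains at least $n/C$ of them. Every unit with a proxy in that cell has its effect within $C_1b$ of $a^*$, where $C_1=1+L(\sqrt R+2)$.

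Choose $D'=2C_0C_1$. Then $Q$ has one sign on these units, and $|Q|\ge q/2$ there. By (A.4) the cell is among those in $U_k$ once $D$ is large enough. The corresponding entry of $H_k^0u$ is at least $q/C$ in absolute value.

(ii) Let $\psi$ be any function with bounded $C^p$ norm in the variable $(\alpha-a_0)/b$. We claim that

$$\|M(\psi(\alpha_i))_i\|\le C\sqrt{n_c}\,\{(h/b)^p+\xi/b\}.\tag{A.6}$$

Fix a subcell and the effect $a_1$ of one of its units. The Jacobian $J$ of $\Lambda$ at $a_1$ has a left inverse with $\|J^+\|\le L$. Put

$$x=(\alpha-a_1)/b,\qquad y=J^+\{\Lambda(\alpha)-\Lambda(a_1)\}/b.$$

By Taylor's theorem, each monomial $y^\iota$ with $|\iota|\le\ell$ equals $x^\iota$, plus a bounded combination of monomials in $x$ with degrees in $(|\iota|,\ell]$, plus $O(\|x\|^p)$. This system is triangular with unit diagonal. Inverting it gives $\psi(\alpha)=Q(y)+O(\|x\|^p)$, where $Q$ is a polynomial of degree at most $\ell$ with bounded coefficients.

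In the subcell, $\|x\|\le Ch/b$, by (A.4) and $\xi\le h$. Replacing $\Lambda(\alpha_i)$ by $\hat\lambda_i$ changes $Q(y)$ by $O(\xi/b)$. The result is a polynomial in $\hat\lambda_i$, which $M$ annihilates. As $\|M\|\le1$, this proves (A.6).

Apply (A.6) to the components of $\phi$ and to each $\varrho_{X,t}$ in (A.5). Since $\tau=Tb^{2p}$, both contribute at most $Cn_cT\delta^2$ to $\sum_i\|x_i\|_*^2$. The same holds for $\Gamma_Y$, and hence for $\Gamma=\Gamma_Y-\beta\Gamma_X$. ∎

**Lemma A.3.** *Let $\zeta=1+T/(n\tau)$. For $\mathcal G$-measurable $x,y\in\mathbb R^T$,*

$$\mathbb E|x'Ay|\le C\|x\|_*\|y\|_*,\qquad\mathbb E\|Ay\|^2+\mathbb E\|A'y\|^2\le C\zeta\|y\|_*^2,\qquad\mathbb E\|A-I\|_F^2\le C\zeta^2.$$

**Proof.** *Step 1: moments.* Let $\Pi$ be the orthogonal projection onto the span of $x$, $y$ and the rows of $\Theta$. It is $\mathcal G$-measurable and has bounded rank. Put

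$$K=1+\big(\|F_1\Pi\|^2+\|F_2\Pi\|^2+\|F_2F_1'\|\big)/\tau.$$

Each $F_k$ has boundedly many rows. It is the sum of a fixed matrix of norm at most $C\sqrt\tau$ and a matrix whose rows are centred sub-Gaussian vectors with sub-Gaussian norm at most $C/\sqrt n$. Moreover, $F_1$ and $F_2$ are independent. Thus, in every fixed $L^q$ norm,

$$\|F_k\Pi\|^2\lesssim\tau+1/n,\qquad\|F_k\|^2\lesssim\tau\zeta,\qquad\|F_2F_1'\|\lesssim\tau+\sqrt{\tau/n}+\sqrt T/n.$$

The last bound follows by conditioning on $F_1$. By (7), $n\tau/\sqrt T\to\infty$, so every moment of $K$ is bounded.

Write $a\preceq a'$ if $a\le CK^Ca'$. By Hölder's inequality, it is enough to prove pathwise bounds of this form.

*Step 2: normalised averages are bounded.* Multiply $U_k$, $H_k$ and $F_k$ on the left by $O_k'$. This changes neither $K$ nor the bounds in Lemma A.2(i). Now $U_2U_1'=S$ is diagonal, and $A=I-U_1'GU_2$ with $G=(S+\tau I)^{-1}$.

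Put $V_k=U_k\Pi=H_k\Theta+F_k\Pi$, so that $U_k-V_k=F_k(I-\Pi)$. Then

$$V_2V_1'=G^{-1}-\Delta,\qquad\Delta:=\tau I+F_2(I-\Pi)F_1',\qquad\|\Delta\|\preceq\tau.\tag{A.7}$$

Let $H_k^+$ be the Moore–Penrose inverse, which is a bounded left inverse. Put $H=H_1H_2^+$ and $F=F_1\Pi-HF_2\Pi$. Then $V_1=HV_2+F$, with $\|H\|\le C$ and $\|F\|\preceq\sqrt\tau$. For a coordinate vector $\mathbf e_j$,

$$\|V_1'\mathbf e_j\|^2=\mathbf e_j'H(G^{-1}-\Delta)\mathbf e_j+\mathbf e_j'FV_1'\mathbf e_j\preceq(S_{jj}+\tau)+\sqrt\tau\,\|V_1'\mathbf e_j\|.$$

Hence $\|V_1'\mathbf e_j\|^2\preceq S_{jj}+\tau$. The same argument applies to $V_2$. Dividing by $S_{jj}+\tau$ and summing over the boundedly many $j$ gives

$$\|G^{1/2}V_k\|\preceq1,\qquad k=1,2.\tag{A.8}$$

*Step 3: the three bounds.* Take a minimising decomposition $y=\Theta'u+r$, and note that $\Pi r=r$. Substitute $\Theta=H_1^+(V_1-F_1\Pi)$ to obtain

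$$y=V_1'u_1+r_1,\qquad\Pi r_1=r_1,\qquad\sqrt\tau\|u_1\|+\|r_1\|\preceq\|y\|_*.$$

Write $x=V_2'u_2+r_2$ in the same way.

Let $w=GV_2y$. By (A.7), $w=u_1+G^{1/2}z$, where $z=G^{1/2}(V_2r_1-\Delta u_1)$. From (A.8) and $\|G\|\le1/\tau$, we get $\|z\|\preceq\|y\|_*$ and $\sqrt\tau\|w\|\preceq\|y\|_*$.

Since $U_2y=V_2y$, we have $Ay=y-U_1'w$. Therefore

$$Ay=r_1-V_1'G^{1/2}z-(I-\Pi)F_1'w,\qquad V_2Ay=G^{-1}w-V_2V_1'w=\Delta w.$$

It follows that

$$\|\Pi Ay\|\preceq\|y\|_*,\qquad\|V_2Ay\|\preceq\sqrt\tau\|y\|_*,\qquad\|Ay\|\preceq(1+\|F_1\|/\sqrt\tau)\|y\|_*.$$

The first two bounds give $|x'Ay|\le\|u_2\|\|V_2Ay\|+\|r_2\|\|\Pi Ay\|\preceq\|x\|_*\|y\|_*$. The third, together with its counterpart for $A'$, gives the second claim. Finally, $A-I$ has bounded rank, so (A.8) gives $\|A-I\|_F\preceq\prod_k(1+\|F_k\|/\sqrt\tau)$. Take expectations. ∎

**Proof of Theorem 2.** By (7), $\zeta^2/T\to0$. Since $\delta\le2b^p$, we also have $\zeta\delta^2\le4(b^{2p}+1/n)\to0$.

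Within a group,

$$\check X-\eta=M\Gamma_XA+M\eta(A-I)-(I-M)\eta.$$

By (A.4) and $\xi\le h$, at most $Ch^{-d}$ subcells are occupied. So the ranks of the matrices $I-M$ sum to at most $Ch^{-d}$. The group's errors are independent of $A$. Lemmas A.2 and A.3 therefore give, after summing over groups,

$$\frac{\mathbb E\|\check X-\eta\|_F^2}{NT}\le C\Big(\zeta\delta^2+\frac{\zeta^2}T+\frac1{Nh^d}\Big)\to0.\tag{A.9}$$

We now treat the three inner products in

$$\hat\beta-\beta=\frac{\langle\check X,\varepsilon\rangle+\langle\check X,\Gamma\rangle}{\langle\check X,X\rangle}.$$

By (A.9), $\langle\check X,X\rangle=\|\eta\|_F^2+o_P(NT)$. Also $\|\eta\|_F^2\ge NT/(2L)$ with probability tending to one.

Next fix a fold, and condition on its $\eta$ and on the other two folds. Its rows of $\check X$ are then fixed, while its $\varepsilon$ are centred and independent with bounded variance. So (A.9) gives $\langle\check X-\eta,\varepsilon\rangle=o_P(\sqrt{NT})$.

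Finally, within a group,

$$\langle\check X,\Gamma\rangle=\langle M\Gamma_XA,M\Gamma\rangle+\langle\eta,M\Gamma A'\rangle.$$

By the two lemmas and the Cauchy–Schwarz inequality, the expected absolute values of the first terms sum to at most $CNT\delta^2$. The sum of the second terms over one fold is centred given the other folds. Its second moment is at most $CNT\zeta\delta^2=o(NT)$.

Hence $\hat\beta-\hat\beta^*=o_P((NT)^{-1/2})+O_P(\delta^2)$. All the bounds are uniform over $\mathcal P$. ∎

**Proof of Corollary 1.** Necessity follows from Theorem 1, applied along a subsequence if needed, because $r\ge\min(\xi_\lambda,\xi_f)$.

For sufficiency, assume by symmetry that $\xi=\xi_\lambda\le\xi_f$. Put $b_*=(N\sqrt T)^{-1/(2p+d)}$. Then

$$\sqrt{NT}\,b_*^{2p}=(T^dN^{d-2p})^{1/(4p+2d)}\to0,\qquad Nb_*^d=\frac{\sqrt N}{\sqrt{NT}\,b_*^{2p}}.$$

Take $h=b=\max(\xi,\omega b_*)$, where $\omega\to\infty$ so slowly that $\sqrt{NT}(\omega b_*)^{2p}\to0$. If $q_{NT}=O(1)$, then (7) holds, and Theorem 2 gives $\sqrt{NT}(\hat\beta-\hat\beta^*)=o_P(1)+O_P(q_{NT})$. ∎

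### A.3 Proofs for Section 4.2

**Proof of Lemma 1.** Write $z_i=\mu(\alpha_i)+e_i$, where $\mu(\alpha)=T_0^{-1/2}(g_Y(\alpha,\gamma_t),g_X(\alpha,\gamma_t))_{t\le T_0}$. By the Cauchy–Schwarz inequality, $\|w'\mu\|_{C^p}\le C$ whenever $\|w\|\le1$. Constants in this proof do not depend on $R$, except in the last paragraph.

Since $p>1$, the functions $\gamma\mapsto\{g(\alpha,\gamma)-g(\alpha',\gamma)\}/\|\alpha-\alpha'\|$ are uniformly bounded and equicontinuous. Their squares therefore obey a uniform law of large numbers. Assumption 4 and $g=g_Y-\beta g_X$ then give a constant $c_0>0$ such that, with probability tending to one,

$$\|\mu(\alpha)-\mu(\alpha')\|\ge c_0\|\alpha-\alpha'\|\quad\text{for all }\alpha,\alpha'.$$

Let $Z$ and $E$ have rows $z_i'$ and $e_i'$, $i\le N_0$. An $N_0\times T_0$ matrix of independent centred entries with bounded sub-Gaussian norms has operator norm $O_P(\sqrt{N_0}+\sqrt{T_0})$ (Vershynin, 2018, Theorem 4.4.5). Applying this to the two halves of $\sqrt{T_0}E$ gives $\|E\|=o_P(\sqrt{N_0})$. Thus

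$$\|(Z-E)(I-VV')\|\le\|Z\|_F/\sqrt R+\|E\|\le\sqrt{N_0}\,\{C/\sqrt R+o_P(1)\}.$$

Put $\nu=(I-VV')\mu$. Simultaneously for all unit vectors $w$, the function $w'\nu$ lies in a fixed $C^p$ ball and has empirical $L^2$ norm at most $C/\sqrt R+o_P(1)$. A uniform law of large numbers over the ball gives the same bound for its $L^2$ norm.

The ball is compact in $C^1$, so on it a small $L^2$ norm forces a small $C^1$ norm. For a large fixed $R$, the map $\nu$ is therefore $c_0/2$-Lipschitz with probability tending to one. Then $\Lambda=V'\mu$ satisfies $\|\Lambda(\alpha)-\Lambda(\alpha')\|\ge(c_0/2)\|\alpha-\alpha'\|$, and it has bounded $C^p$ norm.

For $i>N_0$, the vector $e_i$ is independent of $V$ given $\mathcal G$. A sub-Gaussian union bound gives $\max_{i>N_0}\|V'e_i\|=O_P(\sqrt{\log N/T_0})=o_P(\xi_\lambda)$. ∎

**Proof of Theorem 3.** *Upper bounds.* Add the first $T_0$ periods to $\mathcal G$. The proof of Theorem 2 is conditional on $\mathcal G$, so it applies to the retained observations on the event of Lemma 1. Dropping a vanishing fraction of the panel changes $\hat\beta^*$ by $o_P((NT)^{-1/2})$.

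Take $h=\max(\xi,N^{-1/d}\log^2N)$ and $b=\max(h,b_*\log N)$, with $b_*$ as in the proof of Corollary 1. Then (7) holds. Up to logarithmic factors, the $O_P$ term in Theorem 2 is at most

$$T^{-p}+N^{-2p/d_\alpha}+T^{-1}(N\sqrt T)^{-(2p-2)/(2p+d_\alpha)}.\tag{A.10}$$

For the transposed procedure it is at most

$$N^{-p}+T^{-2p/d_\gamma}+N^{-1}(T\sqrt N)^{-(2p-2)/(2p+d_\gamma)}.\tag{A.11}$$

It is enough that one of these be polynomially smaller than $(NT)^{-1/2}\asymp T^{-(\kappa+1)/2}$.

The first and third terms of (A.11) always are, since $p>1$ and $\kappa\ge1$. The second is when $\kappa<4p/d_\gamma-1$. This proves (b) for $d_\gamma\le2$. By symmetry between the two sides, it also proves sufficiency in (c).

Now let $1\le\kappa<2p-1$ and $d_\alpha\le2p-1$. The first two terms of (A.10) are small enough. The third requires

$$1+\frac{(p-1)(2\kappa+1)}{2p+d_\alpha}-\frac{\kappa+1}2>0.$$

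The left side is affine in $\kappa$ and positive at $\kappa=1$. At $\kappa=2p-1$ it equals $(p-1)(2p-1-d_\alpha)/(2p+d_\alpha)\ge0$. So it is positive throughout the range, which completes (b).

*Lower bounds.* Use the construction in the proof of Theorem 1 with $g_0(\alpha,\gamma)=\psi(\alpha)'\tilde\psi(\gamma)$. Here

$$\psi(\alpha)=(\alpha_1,\dots,\alpha_{d_\alpha},\alpha_1^2,\alpha_1^3,\dots)'$$

is truncated to length $\max(d_\alpha,d_\gamma)$, subscripts denote coordinates, and $\tilde\psi$ is defined likewise. Each vector has linearly independent components and contains all coordinates of its argument. So $g_0$ satisfies Assumption 4 with some constant.

Under (A.2), the gradient of $g_1$ is $O(r^{p-1})$. This tends to zero in both cases below. Hence, for $L$ large enough, both hypotheses eventually lie in the Gaussian subclass of $\mathcal Q$.

For necessity in (c), use the sparse design on both sides, so that $r\asymp N^{-1/\min(d_\alpha,d_\gamma)}$. The side information contains all the effects, so adding $W^-$ does not affect (A.3). If $\rho\le1/2$, then $\sqrt{NT}r^{2p}$ is bounded away from zero. Step 4 of that proof then rules out centred normality.

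For (a), use the sparse design for time and the rounded design for units, with $\bar a=1/\lceil T^{1/2+\upsilon}\rceil$. Now $r\asymp\min(T^{-1/2-\upsilon},T^{-1/d_\gamma})$. Because $\kappa>\kappa^*$, we can fix $\upsilon>0$ such that $\sqrt{NT}r^{2p}\to\infty$. Fix an integer $m>\kappa/\upsilon$. It remains to show that $W^-$ reveals asymptotically nothing about the unit labels.

Given $\mathcal S$ and $j_i=j$, row $i$ of $W^-$ has density $f_{ja}$. Here $f_s$, for $0\le s\le\bar a$, is the $\mathcal N(\mu_s,I_T)$ density, and $\mu_s$ has entries $g_0(\alpha_i-j_ia\mathbf e_1+s\mathbf e_1,\gamma_t)$. Every derivative of $\mu_s$ has norm $O(\sqrt T)$.

A derivative of the standard normal density along vectors $x_1,\dots,x_q$ has $L^1$ norm at most $C_q\prod\|x_l\|$. The constant does not depend on the dimension, since only the span of these vectors matters. The chain rule thus gives $\|\partial_s^mf_s\|_{L^1}\le C_mT^{m/2}$. So $f_{ja}$ is a polynomial in $j$ of degree at most $m-1$, up to an $L^1$ error of $C_m(\bar a\sqrt T)^m$.

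We now use Prouhet's classical property of digit sums. For uniform $j$, any $m-1$ of its $m$ digits are jointly independent of the label. A polynomial in $j$ of degree at most $m-1$ is a sum of terms that each involve at most $m-1$ digits. Its conditional mean therefore does not depend on the label.

Given $\mathcal S$, the joint law of unit $i$'s label and its row of $W^-$ is thus within $C_mT^{-m\upsilon}$ of the product of its marginals. These pairs are conditionally independent over $i$. Making all the labels independent of $W^-$ costs at most $C_mNT^{-m\upsilon}\to0$ in total variation.

Given $\mathcal S$, the array $W^+$ depends on the $j_i$ only through the labels. After this replacement, $W^-$ is conditionally independent of $W^+$, with the same conditional law under both hypotheses. So (A.3) holds for the observed panel up to $o(1)$, and Step 4 of the proof of Theorem 1 gives (a). ∎
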